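# A RATIONAL POLYTOPE FOR THE TAYLOR COEFFICIENTS OF POLYNOMIAL DIFFERENTIAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

## On the growth of the preprocessing layer in designed neural networks

# ABSTRACT

Cozzio-Büeler's design method turns a polynomial differential equation into a neural network that reproduces the first $K$ time derivatives of the solution. The network contains a polynomial preprocessing layer. We ask in which ways this layer can grow with $K$.

For every autonomous polynomial system, in any dimension, we prove that there is a polytope $\Delta$ with rational vertices such that the exponents in the layer stay within a fixed distance of $K\Delta$. Every vertex of $K\Delta$ is reached, up to a fixed distance, for infinitely many $K$. Hence the degree of the layer is at most $\delta K+O(1)$ with a rational $\delta$, and this bound is attained up to a constant infinitely often. If $\delta>0$, the degree is at least proportional to $K$. If $\delta=0$, a single finite layer serves all orders. Unbounded sublinear growth is impossible. The corresponding statements are false for general differentially algebraic series.

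# 1. INTRODUCTION

A differential equation describing a process can be built into a neural network before any training takes place. In [Cozz95], Cozzio-Büeler does this in two steps. The equation is first brought into polynomial form with the rules of [Kern81]. The parameters of a network are then chosen so that its first $K$ time derivatives agree with those of the solution. These parameters are polynomials in the initial state, and a *preprocessing layer* computes them.

The size of the middle layer of these networks is bounded by a function of $K$ alone. The preprocessing layer depends on the equation, and much less is known about it. Section 4.5 of [Cozz95] observes that linear equations do not need this layer, whereas $x'=x^2$ already requires polynomials of unbounded degree. This suggests a question: *which kinds of growth are possible at all?* Cancellations might produce a layer of degree $\log K$, $\sqrt K$ or $\sqrt2\,K$, or a set of exponents that fills a curved region.

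We show that none of this happens. For any autonomous polynomial system, expand a polynomial output in powers of the initial state and of time. Our main result states that the closed convex hull of the exponents of this series is a rational polyhedron. It follows that the degree $d_K$ of the preprocessing layer satisfies

$$d_K\le \delta K+B\ \text{ for all }K,\qquad d_K\ge \delta K-B\ \text{ for infinitely many }K, \tag{1-1}$$

where the rational number $\delta$ and the constant $B$ depend on the system. No genericity or positivity of the coefficients is assumed.

Chapter 2 defines the layer and discusses earlier work. Chapter 3 proves the main result, theorem (3.5). In chapter 4, we derive the consequences for the degree of the layer and for the step size, and we give examples. Chapter 5 draws conclusions.

# 2. THE PREPROCESSING LAYER

## 2.1 Designed Networks

Consider the system (2-1) with arbitrary polynomials $f_i\in\mathbb C[x_1,\dots,x_n]$. Real systems are a special case.

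$$x'(t)=f(x(t)),\qquad x(0)=y \tag{2-1}$$

Let $D=\sum_i f_i\,\partial/\partial x_i$, and let $X(y,t)\in\mathbb C[y][[t]]^n$ be the formal solution. For a polynomial output $p\neq0$, successive differentiation gives

$$g(y,t)=p(X(y,t))=\sum_{k\ge0}(D^kp)(y)\,\frac{t^k}{k!}. \tag{2-2}$$

In both architectures of [Cozz95], the derivatives of the network at the initial time depend on its parameters through a constant invertible triangular matrix (see equations (4-27) and (4-44) there). In the single-step design, the parameters $a_{i,0},\dots,a_{i,K}$ therefore span the same space of polynomials as $x_i,Dx_i,\dots,D^Kx_i$. This is the only property of the networks that we use.

Accordingly, the layer of order $K$ uses exactly the monomials with exponents in

$$M_K=\{\alpha\in\mathbb N^n:\ x^\alpha\text{ occurs in }D^kx_i\text{ for some }i\text{ and some }k\le K\}. \tag{2-3}$$

Its degree is $d_K=\max_{\alpha\in M_K}|\alpha|$, where $|\alpha|=\alpha_1+\dots+\alpha_n$.

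## 2.2 Earlier Work

The case of bounded degree has been studied under several names. Bass and Meisters [Bass85] and Coomes [Coom90] investigate flows that are polynomial in the initial state. Jungers and Tabuada use such flows as approximations in [Jung19]. In [Bela23], Belabbas and Chen give a sufficient condition for a system to become linear after finitely many outputs are added to its state. Our subject is the growth when the degree is not bounded.

For iterated maps, the degree can grow exponentially. Hu excludes growth between polynomial and exponential in [Hu26]. For flows, the degree is at most linear, and the question concerns the range below.

The closest statement we know is due to Aroca, Decaup and Rond [Aroc22]. They attach a rational polyhedral cone to the support of a Laurent series that is *algebraic* over a field of power series. For *linear* differential equations over non-archimedean fields, polyhedrality and finiteness theorems for radii of convergence are proved in [Kedl10] and [Poin15]. Theorem (3.5) is a counterpart of these results for nonlinear flows. We are not aware of an earlier proof of it, or of the rationality of $\delta$.

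Several of our tools are classical. The Lie derivative on differentials is used as in [Ax71], and the quotient $t\,\partial_tu/u$ as in Wiman–Valiron theory. Lemma (3.3) adapts ideas of Kaplansky [Kapl42] and is related to the discreteness theorem of Grigoriev and Singer [Grig91]. Lemma (3.4) linearizes around a long truncation, as in proofs of Maillet's theorem (see [Malg89]). The passage from local cones to a polyhedron goes back to Klee [Klee59]. The main new step is lemma (3.2).

## 2.3 Problems

Two examples show where the difficulty lies.

1. The monomials of $f$ do not determine the growth. The system $x_1'=x_2-x_1^2$, $x_2'=2x_1(x_2-x_1^2)$ satisfies $D^2x_1=D^3x_2=0$. If both minus signs are changed to plus signs, nothing cancels and $D^kx_1$ contains $x_1^{k+1}$.

2. It is not enough that $g$ satisfies an algebraic differential equation in $t$. Jacobi's theta function also does, and it can be written with the Chebyshev polynomials $T_j$ as
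$$1+2\sum_{j\ge1}T_j(y)\,t^{j^2}. \tag{2-4}$$
Up to order $K$, its coefficients have degree $\lfloor\sqrt K\rfloor$, and the convex hull of its exponents has infinitely many vertices.

The proof must therefore use that (2-2) comes from the *general* solution of (2-1), in which the whole initial state can be varied.

# 3. THE SUPPORT OF THE TAYLOR SERIES

## 3.1 Notation

We fix $f$ and $p$, and we let $d\geq1$ bound the degrees of the $f_i$. Write $z^\mu=y^\alpha t^k$ for $\mu=(\alpha,k)$, and put $\theta=t\,\partial/\partial t$. The support $\operatorname{supp}u$ of a series is the set of exponents that occur in it. For a *grading* $\ell\in\mathbb R^{n+1}$, define

$$\deg_\ell u=\sup\{\ell\cdot\mu:\mu\in\operatorname{supp}u\},\qquad \deg_\ell0=-\infty. \tag{3-1}$$

The degree of a product is at most the sum of the degrees, and $\theta$ does not increase the degree. The polar of a cone $\Gamma$ is $\Gamma^\circ=\{h:h\cdot\sigma\le0\text{ for all }\sigma\in\Gamma\}$. We study the convex cones

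$$\mathcal C=\{\ell:\deg_\ell g<\infty\},\qquad \Sigma=\mathcal C^\circ. \tag{3-2}$$

The exponents of $g$ are nonnegative and satisfy $|\alpha|\le\deg p+dk$. Hence $(0,\dots,0,-1)$ is an interior point of $\mathcal C$, and

$$\Sigma\subset\{(\alpha,k)\in\mathbb R_{\ge0}^{n+1}:|\alpha|\le dk\}. \tag{3-3}$$

Let $\mathcal A\subset\mathbb C[y][[t]]$ be the $\mathbb C$-algebra generated by $y$, $t$, $g$ and all partial derivatives of $g$. Then $\deg_\ell u<\infty$ for all $u\in\mathcal A$ and $\ell\in\mathcal C$. The fraction field $\mathbb F$ of $\mathcal A$ is a subfield of $\mathbb E=\mathbb C(y)((t))$. In both fields, the kernel of $\theta$ is $\mathbb C(y)$.

We first bound the number of vertices of the support. Afterwards, we show that $\mathcal C$ looks like a cone near each of its points, which forces it to be polyhedral.

## 3.2 Variation of the Initial State

Let $\Omega$ be the space of Kähler differentials of the field $\mathbb E$ over $\mathbb C$. A $\mathbb C$-derivation $\partial$ of $\mathbb E$ acts on $\Omega$ by

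$$\partial(a\,db)=(\partial a)\,db+a\,d(\partial b).$$

Commuting derivations give commuting actions. We call $\omega\in\Omega$ *horizontal* if $\theta\omega=0$.

*Lemma* (3.1): For every $u\in\mathbb F$, the differential $du$ is a finite linear combination of horizontal forms with coefficients in $\mathbb F$.

Proof:
The forms $dy_i$ and $dt/t$ are horizontal. Let $J$ be the Jacobian matrix of $f$ evaluated at $X$, and let $Y=\partial X/\partial y$. The matrix $Y$ equals the identity at $t=0$, so it is invertible. We have

$$\theta Y=tJY,\qquad \theta\big(dX-f(X)\,dt\big)=tJ\big(dX-f(X)\,dt\big). \tag{3-4}$$

Therefore the components $\omega_i$ of $Y^{-1}(dX-f(X)\,dt)$ are horizontal. The chain rule gives

$$dg=\sum_{i=1}^n\frac{\partial g}{\partial y_i}\,\omega_i+(\theta g)\,\frac{dt}{t}. \tag{3-5}$$

Let $\mathcal H$ be the $\mathbb F$-span of the horizontal forms. It is stable under $\theta$ and the $\partial/\partial y_i$, because these derivations preserve $\mathbb F$ and commute with $\theta$. Thus $\{u\in\mathbb F:du\in\mathcal H\}$ is a subfield stable under these derivations. It contains $\mathbb C$, $y$, $t$ and $g$, so it equals $\mathbb F$. ❑

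## 3.3 Leading Exponents

A grading is *generic* if its coordinates are linearly independent over $\mathbb Q$. Let $\ell$ be a generic interior point of $\mathcal C$.

Let $\mathbb K_\ell$ be the set of series with exponents in $\mathbb Z^{n+1}$ that have only finitely many terms with $\ell\cdot\mu\ge c$, for every real $c$. Each nonzero element has a unique *leading exponent*, which maximizes $\ell\cdot\mu$. The geometric series shows that $\mathbb K_\ell$ is a field.

Since $\ell+\varepsilon(1,\dots,1)\in\mathcal C$ for some $\varepsilon>0$, we have $\mathcal A\subset\mathbb K_\ell$. This inclusion extends to an embedding of $\mathbb F$ that commutes with $\theta$.

On the ring $\mathcal O_\ell=\{u\in\mathbb K_\ell:\deg_\ell u\le0\}$, taking the constant term is a homomorphism $u\mapsto\bar u$ to $\mathbb C$. If $v\neq0$ has leading exponent $(\alpha,k)$ and $u\in\mathcal O_\ell$, then

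$$\theta^jv/v\in\mathcal O_\ell,\qquad \overline{\theta^jv/v}=k^j,\qquad \overline{\theta u}=0. \tag{3-6}$$

*Lemma* (3.2): Let $u\in\mathcal A$ be nonzero. As $\ell$ ranges over the generic interior points of $\mathcal C$, the leading exponents of $u$ form a finite set $V(u)$.

Proof:

1) *A relation that does not depend on $\ell$.* By lemma (3.1), $du/u=\sum_ih_i\omega_i$ with $h_i\in\mathbb F$ and horizontal $\omega_i$. Put $R_j=\theta^j(\theta u/u)$. Since $\theta(du/u)=dR_0$, we have

$$dR_j=\sum_i\theta^j(\theta h_i)\,\omega_i.$$

Choose among the $\theta h_i$ a basis $v_1,\dots,v_m$ of their span over $\mathbb C(y)$. Its Wronskian with respect to $\theta$ is nonzero. Hence there are $b_0,\dots,b_m\in\mathbb F$ with $b_m=1$ such that $\sum_jb_j\theta^j$ annihilates every $v_i$, and thus every $\theta h_i$. It follows that

$$b_0\,dR_0+b_1\,dR_1+\dots+b_m\,dR_m=0. \tag{3-7}$$

The case $m=0$, with $b_0=1$, is included.

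2) *Constant terms.* Fix a generic interior $\ell$. Let $\mathbb K'\subset\mathbb K_\ell$ be the subfield of series that do not contain $t$. Because the Wronskian is nonzero, the $v_i$ span a space of dimension $m$ over $\mathbb K'$.

Choose a nonzero $w_1$ in this space, and let $k_1$ be the power of $t$ in its leading term. The elements whose coefficient of $t^{k_1}$ vanishes form a subspace of dimension $m-1$. Choose $w_2$ there and continue. We obtain $w_1,\dots,w_m$ with distinct leading powers $k_1,\dots,k_m$. No $k_i$ is zero, because the whole space lies in the image of $\theta$. The $b_j$ solve

$$\sum_{j<m}b_j\,\frac{\theta^jw_i}{w_i}=-\frac{\theta^mw_i}{w_i},\qquad i=1,\dots,m. \tag{3-8}$$

By (3-6), this system has entries in $\mathcal O_\ell$, and its matrix reduces to the invertible Vandermonde matrix $(k_i^j)$. Therefore $b_j\in\mathcal O_\ell$ and $\sum_j\bar b_jT^j=\prod_i(T-k_i)$. If $(\alpha,k)$ is the leading exponent of $u$, we conclude that

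$$\bar R_0=k,\qquad \bar R_1=\dots=\bar R_m=0,\qquad \bar b_0\ne0. \tag{3-9}$$

3) *Finiteness.* Let $W$ be the irreducible affine variety with coordinate ring $\mathbb C[R_0,\dots,R_m,b_0,\dots,b_m]\subset\mathbb F$. It does not depend on $\ell$. By step 2, every $\ell$ defines a point of $W$ satisfying (3-9).

By [Hiro64], there is a smooth irreducible variety $\tilde W$ with a proper birational, hence surjective, morphism to $W$. The left side of (3-7) is a regular 1-form on $\tilde W$. It vanishes generically, since in characteristic zero the differentials of a subfield of $\mathbb E$ inject into $\Omega$. Since $\tilde W$ is smooth, it vanishes everywhere.

The set $\{R_1=\dots=R_m=0,\ b_0\ne0\}\subset\tilde W$ is a finite union of smooth connected locally closed subvarieties. On each of them, (3-7) restricts to $b_0\,dR_0=0$, so $R_0$ is constant. By (3-9), only finitely many values of $k$ are possible. The coefficient of $t^k$ in $u$ is a polynomial, so each $k$ allows only finitely many $\alpha$. ❑

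For $\mu\in\operatorname{supp}u$, the inequality $\ell\cdot\mu\le\max_{v\in V(u)}\ell\cdot v$ holds for generic interior $\ell$. By continuity, it holds on the closure $\Sigma^\circ$ of $\mathcal C$. The separation theorem for closed convex sets gives

$$V(u)\subset\operatorname{supp}u\subset\operatorname{conv}V(u)+\Sigma. \tag{3-10}$$

For $u=g$, this shows that $\mathcal C=\Sigma^\circ$ is closed. Comparing support functions, we also obtain

$$\overline{\operatorname{conv}}\,(\operatorname{supp}g)=\operatorname{conv}V(g)+\Sigma. \tag{3-11}$$

It remains to determine the shape of $\Sigma$.

## 3.4 Levels

Now fix any $\ell\in\mathcal C$, and put $\Sigma_\ell=\{\sigma\in\Sigma:\ell\cdot\sigma=0\}$. The *levels* of a series $u$ are the numbers $\ell\cdot\mu$ with $\mu\in\operatorname{supp}u$. Its *part* $u_c$ is the sum of its terms of level $c$. A part may have infinitely many terms.

By (3-10), a nonzero $u\in\mathcal A$ has a largest level $c_0$. The operator

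$$E=\sum_{i\le n}\ell_i\,y_i\frac{\partial}{\partial y_i}+\ell_{n+1}\theta$$

preserves $\mathcal A$ and multiplies $u_c$ by $c$. The support of $(E-c_0)u$ is therefore that of $u$ with the top level removed. Repeating this, we find the successive largest levels $c_0>c_1>\cdots$ of $u$. Applying (3-10) at each step gives

$$\operatorname{supp}u_{c_i}\subset\operatorname{conv}V_i+\Sigma_\ell\quad\text{for a finite set }V_i\subset\operatorname{supp}u_{c_i}. \tag{3-12}$$

The $n+2$ series $t,g,\theta g,\dots,\theta^ng$ lie in $\mathbb C[t,X]$, so they are algebraically dependent. Thus there is a nonzero $P\in\mathbb C[t][U_0,\dots,U_n]$ with

$$P[g]:=P(g,\theta g,\dots,\theta^ng)=0. \tag{3-13}$$

For a multi-index $\eta=(\eta_0,\dots,\eta_n)$, we write $P_\eta=\partial_U^\eta P/\eta!$ and $r^\eta=\prod_j(\theta^jr)^{\eta_j}$. Taylor's formula then reads $P[u+r]=\sum_\eta P_\eta[u]\,r^\eta$.

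*Lemma* (3.3): For every $\ell\in\mathcal C$, the series $g$ has only finitely many levels above any given bound.

Proof:
Otherwise, its successive largest levels $c_i$ decrease to a finite limit $c$.

Consider the numbers $\deg_\ell P_\gamma[g]+|\gamma|c$. They are not all $-\infty$, because some $P_\gamma$ is a nonzero polynomial in $t$. Among the $\gamma$ attaining their maximum, choose one with $|\gamma|$ largest. By (3-13), $\gamma\ne0$. Lower one positive entry of $\gamma$ by one to obtain $\gamma'$, and put $Q=P_{\gamma'}$.

Each $Q_\eta$ is a positive multiple of $P_{\gamma'+\eta}$. With $e=\max_{|\eta|=1}\deg_\ell Q_\eta[g]$, which is finite, we therefore have

$$\deg_\ell Q[g]\le e+c,\qquad \deg_\ell Q_\eta[g]+|\eta|c<e+c\quad\text{for }|\eta|\ge2. \tag{3-14}$$

Split the linear operator $r\mapsto\sum_{|\eta|=1}Q_\eta[g]\,r^\eta$ as $L_0+L_1$, where $L_0\neq0$ collects the parts of level $e$ of the coefficients. These coefficients belong to $\mathcal A$, so the coefficients of $L_1$ have degree strictly below $e$.

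Put $\tilde g=\sum_{i<N}g_{c_i}$ and $r=g-\tilde g$, so that $\deg_\ell r=c_N$. Then

$$Q[\tilde g]+L_0r=Q[g]-L_1r+\sum_{|\eta|\ge2}Q_\eta[g]\,(-r)^\eta. \tag{3-15}$$

For large $N$, the right side has degree at most $e+c$. Fix such an $N$. The series $Q[\tilde g]$ has finitely many levels. Comparing the parts of level $e+c_i>e+c$, we find $L_0g_{c_i}=0$ for all large $i$.

The order of $g_{c_i}$ in $t$ tends to infinity, because each power of $t$ carries only finitely many terms of $g$. Write $L_0=t^aq(y,\theta)+O(t^{a+1})$ with a polynomial $q\ne0$. For large $k$, the polynomial $q(y,k)$ is nonzero, so $L_0$ annihilates no series of order $k$. This is a contradiction. ❑

Consequently, $g=\sum_ig_{c_i}$, and either the sum is finite or $c_i\to-\infty$.

## 3.5 Perturbation of the Grading

By (3-12), each single part of $g$ keeps a finite degree when $\ell$ is moved in a direction of $\Sigma_\ell^\circ$. The differential equation makes this bound uniform over all parts.

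*Lemma* (3.4): Let $\ell\in\mathcal C$. Put $\Gamma=\{0\}$ if every part of $g$ is a polynomial, and $\Gamma=\Sigma_\ell$ otherwise. Then there is an $\varepsilon>0$ such that $\ell+h\in\mathcal C$ for all $h\in\Gamma^\circ$ with $\|h\|<\varepsilon$.

Proof:

1) *Continuity.* In both cases, (3-12) holds for all nonzero $u\in\mathcal A$ with $\Gamma$ in place of $\Sigma_\ell$. Indeed, in the first case lemma (3.3) shows that $g$ has finitely many terms above any level, and every element of $\mathcal A$ inherits this property.

Call a series in $\mathbb C[y][[t]]$ *narrow* if its support lies within a bounded distance of $\Gamma$. Narrow series form a ring that is stable under $\theta$. It contains the polynomials and the parts in (3-12). A narrow series $u$ satisfies

$$\deg_{\ell+h}u\le\deg_\ell u+C_u\|h\|\qquad\text{for }h\in\Gamma^\circ, \tag{3-16}$$

with a constant $C_u$. If $g$ has finitely many levels, it is narrow and we are done. We now assume that $c_i\to-\infty$.

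2) *The equation for the tail.* Choose $P$ in (3-13) of least total degree in $U$. Then the operator $r\mapsto\sum_{|\eta|=1}P_\eta[g]\,r^\eta$ is nonzero. Let $e$ be the largest degree of its coefficients, and let $L_0$ collect their parts of level $e$. Write

$$L_0=\sum_{\mu\in S}z^\mu q_\mu(\theta),\qquad 0\ne q_\mu\in\mathbb C[T]. \tag{3-17}$$

By step 1, $S\subset\operatorname{conv}V+\Gamma$ for a finite set $V\subset S$. Choose $k_0$ such that $q_\mu(k)\ne0$ for all $\mu\in V$ and $k\ge k_0$.

Put $\tilde g=\sum_{i<N}g_{c_i}$, $r=g-\tilde g$ and $c=c_N$. Expanding $P[\tilde g+r]=0$ gives

$$L_0r=\sum_\eta A_\eta\,r^\eta. \tag{3-18}$$

Here $A_\eta=(P_\eta[g])_e-P_\eta[\tilde g]$ for $|\eta|=1$, and $A_\eta=-P_\eta[\tilde g]$ otherwise. The sum is finite, and all $A_\eta$ are narrow.

As $N\to\infty$, both $c$ and $\deg_\ell(P_\eta[g]-P_\eta[\tilde g])$ tend to $-\infty$. We can therefore fix $N$ so that $t^{k_0}$ divides $r$ and

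$$\deg_\ell A_\eta+|\eta|c<e+c\qquad\text{for }\eta\ne0. \tag{3-19}$$

Equation (3-18) then gives $\deg_\ell A_0\le e+c$. Hence there is a $\kappa>0$ with

$$\deg_\ell A_\eta+|\eta|(c+2\kappa)\le e+c\qquad\text{for all }\eta. \tag{3-20}$$

By (3-16), we can choose $\varepsilon$ so that every $\ell'=\ell+h$ with $h\in\Gamma^\circ$ and $\|h\|<\varepsilon$ satisfies

$$\deg_{\ell'}A_\eta\le\deg_\ell A_\eta+\kappa\ \text{ for all }\eta,\qquad \ell'\cdot\mu\ge e-\kappa\ \text{ for }\mu\in V. \tag{3-21}$$

3) *Induction over the levels.* Let such an $\ell'$ be generic. We claim that

$$\deg_{\ell'}g_{c_i}\le c+2\kappa\qquad\text{for all }i\ge N. \tag{3-22}$$

Assume this for the indices from $N$ to $i-1$, and put $r_i=\sum_{N\le j<i}g_{c_j}$, so that $r_N=0$. Since $\deg_\ell(r-r_i)=c_i$, inequality (3-19) gives for $\eta\ne0$

$$\deg_\ell\big(A_\eta(r^\eta-r_i^\eta)\big)\le\deg_\ell A_\eta+(|\eta|-1)c+c_i<e+c_i.$$

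By (3-18), $L_0g_{c_i}$ is therefore the part of level $e+c_i$ of $\sum_\eta A_\eta r_i^\eta$. The induction hypothesis, (3-20) and (3-21) yield

$$\deg_{\ell'}(L_0g_{c_i})\le e+c+\kappa. \tag{3-23}$$

On the other hand, $\ell'$ is nonpositive on $\Gamma$. Its maximum on $S$ is thus attained at some $\mu\in V$. Its maximum on $\operatorname{supp}g_{c_i}$ is attained at some $\nu=(\alpha,k)$, and $k\ge k_0$. Both points are unique, because $\ell'$ is generic. The coefficient of $z^{\mu+\nu}$ in $L_0g_{c_i}$ is then $q_\mu(k)$ times the coefficient of $z^\nu$ in $g$, which is nonzero. Hence

$$\deg_{\ell'}(L_0g_{c_i})\ge e-\kappa+\deg_{\ell'}g_{c_i}. \tag{3-24}$$

Together, (3-23) and (3-24) prove (3-22).

Since $\tilde g$ is narrow, we obtain $\ell'\in\mathcal C$. The cone $\Gamma^\circ\supset\mathcal C$ has interior points, so generic gradings are dense in $\ell+\Gamma^\circ$. As $\mathcal C$ is closed, the conclusion also holds without genericity. ❑

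## 3.6 The Growth Polytope

*Theorem* (3.5): Let $f$ be any polynomial vector field on $\mathbb C^n$, and let $p$ be a polynomial with $D^kp\ne0$ for all $k$. Then there are a nonempty polytope $\Delta_p\subset\mathbb R_{\ge0}^n$ with rational vertices, a finite set $V\subset\mathbb N^{n+1}$ and a constant $B$ with the following properties:

1) *Polyhedrality*: The closed convex hull of the support of the series (2-2) is
$$\operatorname{conv}V+\mathbb R_{\ge0}\,(\Delta_p\times\{1\}).$$

2) *Bounded deviation*: For every $k$, all exponents of $D^kp$ lie within distance $B$ of $k\Delta_p$.

3) *Sharpness*: For every vertex $\beta$ of $\Delta_p$, there is an $a\in\mathbb Q^n$ such that $a+k\beta$ is an exponent of $D^kp$ for infinitely many $k$.

Proof:

*The cone $\Sigma$ is polyhedral.* For $\ell\in\mathcal C$, the definitions give $\mathcal C\subset\ell+\Sigma_\ell^\circ$. Since $\Sigma_\ell^\circ\subset\Gamma^\circ$, lemma (3.4) shows that these two sets coincide near $\ell$.

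Consider the compact convex set $\mathcal C\cap[-1,1]^{n+1}$. In some ball around each of its points $\ell$, it coincides with a cone with apex $\ell$. Any other point $\ell'$ of the set in the ball of half the radius is the midpoint of $\ell$ and $2\ell'-\ell$, so it is not an extreme point. Finitely many of these smaller balls cover the set. It therefore has finitely many extreme points and is a polytope. Hence $\mathcal C$ and $\Sigma$ are polyhedral cones.

The support of $g$ is unbounded, so $\Sigma\ne\{0\}$ by (3-10). By (3-3), $\Sigma$ is the cone over $\Delta_p\times\{1\}$ for a nonempty polytope $\Delta_p\subset\mathbb R^n_{\geq0}$. Statement 1 is now (3-11).

*Bounded deviation.* Write an exponent of $g$ as $(\alpha,k)=(\alpha',k')+(k-k')(\beta,1)$, with $(\alpha',k')\in\operatorname{conv}V$ and $\beta\in\Delta_p$. Then $\alpha-k\beta=\alpha'-k'\beta$ is bounded.

*Sharpness and rationality.* Let $\beta$ be a vertex, and put $\sigma=(\beta,1)$. The gradings $\ell\in\mathcal C$ with $\Sigma_\ell=\mathbb R_{\ge0}\sigma$ form a nonempty open subset of the hyperplane $\sigma^\perp$. Each integer vector outside $\mathbb R\sigma$ is orthogonal only to a proper subspace of this hyperplane. Avoiding countably many such subspaces, we choose $\ell$ so that every integer vector orthogonal to it lies in $\mathbb R\sigma$. The support of each part of $g$ then lies on a line parallel to $\sigma$.

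If all parts of $g$ were polynomials, lemma (3.4) would give $\ell+s\sigma\in\mathcal C$ for small $s>0$. This is impossible, because $(\ell+s\sigma)\cdot\sigma>0$. Hence some line parallel to $\sigma$ contains infinitely many exponents of $g$. The difference of two of them shows that $\beta$ is rational, and statement 3 follows. ❑

By statements 2 and 3, $\Delta_p$ is the convex hull of the limit points of $\alpha/k$, where $\alpha$ is an exponent of $D^kp$ and $k\to\infty$. In particular, it is unique. In the excluded case, where some $D^kp$ vanishes, $g$ is a polynomial.

# 4. APPLICATION TO NETWORK DESIGN

## 4.1 Degree of the Preprocessing Layer

Let $\Delta$ be the convex hull of the origin and of the polytopes $\Delta_{x_i}$, taken over the coordinates whose Taylor series does not terminate. We define the rational number

$$\delta=\max_{\beta\in\Delta}|\beta|. \tag{4-1}$$

*Theorem* (4.1): For every polynomial system (2-1), there is a constant $B$ such that:

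1) For all $K$, the set $M_K$ lies within distance $B$ of $K\Delta$, and $d_K\le\delta K+B$.

2) For each vertex $\beta$ of $\Delta$, the point $K\beta$ lies within distance $B$ of $M_K$ for infinitely many $K$. Moreover, $d_K\ge\delta K-B$ for infinitely many $K$.

3) If $\delta>0$, there are an index $i$ and a constant $c>0$ with $\deg D^kx_i\ge ck$ for all sufficiently large $k$.

4) We have $\delta=0$ if and only if there is a finite vector $q$ of polynomials, including $x_1,\dots,x_n$, that satisfies $Dq=Gq$ with a constant matrix $G$. In this case, one layer computing $q$ serves all orders $K$.

Proof:
Statements 1 and 2 follow from theorem (3.5), because $0\in\Delta$ implies $k\Delta\subset K\Delta$ for $k\le K$. Coordinates with a terminating series contribute only finitely many exponents.

For statement 3, take $\ell=(1,\dots,1,-\delta)$. By statement 1, $m=\max_j\deg_\ell X_j$ is finite, and $m\ge1$. By theorem (3.5), there are an index $i$ and a constant $B'$ such that $\deg D^jx_i\ge\delta j-B'$ for infinitely many $j$. Given $k$, choose such a $j\ge k$. The coefficient of $t^{j-k}$ in $\partial_t^kX_i$ is a nonzero multiple of $(D^jx_i)(y)$. Since $\partial_t^kX_i=(D^kx_i)(X)$, we obtain

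$$\delta k-B'\le\deg_\ell\big(\partial_t^kX_i\big)\le m\cdot\deg D^kx_i. \tag{4-2}$$

For statement 4, let $\delta=0$. By statement 1, the polynomials $D^kx_i$ span a finite-dimensional space, which is stable under $D$. Extend $x_1,\dots,x_n$ to a basis $q$ of it. Conversely, $Dq=Gq$ makes every $D^kx_i$ a linear combination of the entries of $q$. The degrees are then bounded, and statement 2 forces $\delta=0$. ❑

In particular, if $d_K/K\to0$ along even one sequence of orders, finitely many polynomial outputs make the system linear.

## 4.2 Step Size

The same number $\delta$ relates the step size of the underlying Taylor expansion to the range of the inputs. Let $\tau_k(R,h)$ be the maximum of $|(D^kx_i)(y)|\,h^k/k!$ over all $i$ and all $y\in[-R,R]^n$.

*Theorem* (4.2): For every polynomial system (2-1), there are constants $c>0$ and $B$ with

$$\tau_k(R,cR^{-\delta})\le2^{-k}R^B\qquad\text{for all }k\text{ and all }R\ge1. \tag{4-3}$$

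If $0\le s<\delta$, then for every $c>0$ and every $N$ there is a $k$ with $\tau_k(R,cR^{-s})>R^N$ for all large $R$.

Proof:
Let $\|q\|_1$ be the sum of the absolute values of the coefficients of a polynomial $q$. For $q\neq0$, we have $\|Dq\|_1\le(\deg q)\,\|q\|_1\max_i\|f_i\|_1$. Together with $\deg D^jx_i\le1+jd$, this gives $\|D^kx_i\|_1\le k!\,H^k$ for some $H>0$. Theorem (4.1) then yields $\tau_k(R,h)\le(Hh)^kR^{\delta k+B}$. We take $c=1/(2H)$.

For $0\le s<\delta$, theorem (3.5) provides $i$ and $k$ with $\deg D^kx_i-sk>N$. The maximum of a fixed nonzero polynomial on $[-R,R]^n$ grows like $R$ to the power of its degree. This proves the second statement. ❑

## 4.3 Examples

**Example 1: Prescribed Polytopes**

Rationality is the only restriction on the shape. Let $\beta_j=b_j/m_j$ be finitely many points, with $b_j\in\mathbb N^s$ and integers $m_j\ge1$. Write the following equations as a first order system, where $w=(w_1,\dots,w_s)$:

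$$w'=0,\qquad u_j^{(m_j)}=w^{b_j}u_j. \tag{4-4}$$

For $0\le r<m_j$, we have $D^{lm_j+r}u_j=w^{lb_j}u_j^{(r)}$. The output $p=\sum_ju_j$ therefore has $\Delta_p=\operatorname{conv}\{\beta_j\}\times\{0\}$. In particular, every nonnegative rational number occurs as $\delta$.

**Example 2: Lorenz System**

The first benchmark of [Cozz95] is the system (4-5). We allow any parameters with $\sigma\ne0$.

$$x_1'=\sigma(x_2-x_1),\qquad x_2'=-x_1x_3+rx_1-x_2,\qquad x_3'=x_1x_2-bx_3 \tag{4-5}$$

Give the variables the degrees $1,2,2$. Then $D$ raises the degree by at most one, so $\beta_1+2\beta_2+2\beta_3\le1$ on $\Delta$. The terms of highest possible degree in $D^kx_i$ are those of $D_0^kx_i$, where

$$D_0=\sigma x_2\,\partial_1-x_1x_3\,\partial_2+x_1x_2\,\partial_3.$$

Each of the three nonzero corners of this simplex is reached:

1. Modulo the ideal $(x_2,x_3)^2$, we have $D_0^{2j}x_2\equiv(-x_1^2)^jx_2$.

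2. Modulo the ideal $(x_1,x_2)^2$, we have $D_0^{2j}x_1\equiv(-\sigma x_3)^jx_1$.

3. The trajectory of $D_0$ through $(0,1,0)$ satisfies $(x_2+\mathrm ix_3)(x_2-\mathrm ix_3)=1$. If $x_2$ and $x_3$ were polynomials in $t$, they would be constant. Then $x_1=x_3'=0$, contrary to $x_1'=\sigma$. Hence $D_0^kx_2$ or $D_0^kx_3$ contains the pure power $x_2^{1+k/2}$ for infinitely many $k$.

Consequently,

$$\Delta=\operatorname{conv}\{(0,0,0),\ (1,0,0),\ (0,\tfrac12,0),\ (0,0,\tfrac12)\},\qquad\delta=1. \tag{4-6}$$

The layer of order $K$ has at most $K^3/24+O(K^2)$ monomials. The three corners are already visible in the fourth order parameter (5-5.5) of [Cozz95], which contains $x_1^4x_2$, $x_2^3$ and $x_2x_3^2$.

# 5. CONCLUSIONS

We have shown that every autonomous polynomial system has a rational polytope that bounds the exponents of its preprocessing layer up to a fixed distance, and that no smaller convex set does so. The degree of the layer is either bounded or of linear order, and its upper growth rate is rational. The property that separates flows from series such as (2-4) is lemma (3.1), which expresses that every variation of the solution comes from the initial state or from time.

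Two questions remain open here. The lower bound with the exact slope $\delta$ is proved for infinitely many orders, while the bound for all large orders has a possibly smaller slope. We have therefore not shown that $d_K/K$ converges. Furthermore, the proof of theorem (3.5) uses compactness, and it does not provide an algorithm for computing $\Delta$ from the equation.
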